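# A Multi-Observer Estimator with Optimal Worst-Case Gain for Nonlinear Systems under Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much accuracy is lost in estimating the state of a discrete-time nonlinear system when a fixed, unknown set of at most $q$ of its $p$ sensors is attacked. Given an input-to-state stable observer for every set of at least $p-2q\ge1$ sensors, Yang, Murguia, Kuijper and Nešić obtained a Euclidean error bound three times that of the attack-free observers. Under the same assumption, we replace this factor by a constant $\kappa^*\le\sqrt{2n/(n+1)}$, where $n$ is the state dimension. For all such $n,p,q$, no estimator guarantees a smaller factor over the whole class of plants and observers. The $\binom pq$ observers on $p-q$ sensors are no longer needed. For fixed $n$ and $\epsilon>0$, the factor $\sqrt{2n/(n+1)}+\epsilon$ is reached with $O(p)$ fusion operations per observer and time step. When observers need $s$ sensors, with $p-2q<s\le p-q$, we find the worst-case length of the shortest list of estimates that always contains an accurate one.

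*Key words:* Nonlinear observers; multi-observer; sensor attacks; minimax estimation.

## 1 Introduction

Control systems increasingly receive their measurements over networks, where an intruder can replace them by arbitrary data. Redundant sensors make it possible to estimate the state regardless. This protection costs accuracy and computation, and a designer needs to know how much of that cost is unavoidable.

For linear plants, the required redundancy is characterized in [1,2,3]. Local estimates are fused by midranges and averages in [3], and a Chebyshev center is used in a probabilistic setting in [4]. For nonlinear plants, [5,6] rely on uniform observability. Medians are used for linear systems in [7] and for a class of power networks in [8]. General nonlinear plants are treated by Yang et al. [9], who extend the multi-observer of [2]. They run an observer with Input-to-State Stable (ISS) error for every set of $p-q$ sensors and every set of $p-2q$ sensors. They then select the observer of the first kind that agrees best with those on its subsets. The proof of their main result [9, Theorem 2] bounds the error by three times the attack-free bound. The same architecture is used in [10] and, in 2026, in [11].

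In this paper we determine the best possible factor. We work with one bank, containing an observer for each set of $s$ sensors; the setting of [9] is $s=p-2q$. For $s\le p-2q$, we give an estimator with gain $\kappa^*<\sqrt2$. We also construct Lipschitz plants on which no estimator does better, up to an arbitrarily small tolerance, even if it uses the model and the raw measurements. The constant $\kappa^*$ solves a finite-dimensional extremal problem. We bound it in closed form and say exactly when the bound is attained.

The idea is to score each point of the state space by the observer accuracy that would be needed for it to be the true state. The estimate minimizes the largest ratio of distance to score, so no noise bounds or thresholds are involved. Cambus et al. [12] study a related min–max rule for Byzantine aggregation. It corresponds to $s=1$, with the error measured from the center of the smallest ball around the honest inputs rather than from an unknown state. The geometry we build on is classical: enlargements of pairwise intersecting balls go back to Grünbaum [13], and the closed form comes from Henk's extension of Jung's theorem [14,15].

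We then remove the search over attacked sets by a recursion of order statistics, patterned on Siegel's repeated median [16] and on recursive majority voting [17]. For fixed $s=p-2q$, the bank size and the fusion time become polynomial in $p$, whereas both are exponential in [9]. Finally, when redundancy is insufficient, several states may explain the data, as studied for linear plants in [18]. For $s\le p-q$ we give a list estimator of optimal worst-case length, which allows $q\ge p/2$.

Section 2 fixes notation. Section 3 introduces the estimator without noise. Section 4 proves the robust bound and its optimality. Section 5 treats computation, Section 6 treats lists, and Section 7 concludes.

## 2 Notation

We write $[p]=\{1,\dots,p\}$, $|\cdot|$ for the Euclidean norm, $\langle\cdot,\cdot\rangle$ for the inner product, and $\|v\|_\infty=\sup_k|v(k)|$. The subvector of $v$ indexed by $S$ is $v^S$. The classes $\mathcal K$ and $\mathcal{KL}$ are the usual ones. For a finite $V\subset\mathbb R^n$, $\operatorname{rad}V$ is the radius of the smallest ball containing $V$, and $\operatorname{rad}\emptyset=0$.

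Fix integers $q,s\ge1$. Let $\mathcal S$ and $\mathcal J$ be the families of subsets of $[p]$ of sizes $s$ and $p-q$. The letters $S$ and $J$ always denote members of these families. Put
$$M=\binom ps,\qquad r=\Big\lfloor\frac{p-s}{q}\Big\rfloor .$$
Any $r$ members of $\mathcal J$ have at least $p-rq\ge s$ common sensors. For $r\ge2$, define
$$\kappa_{n,r}=\sqrt{\frac{rn}{(r-1)(n+1)}}\ \text{ if } r\le n,\qquad \kappa_{n,r}=1\ \text{ if } r>n .$$
Thus $\kappa_{n,r}\le\kappa_{n,2}=\sqrt{2n/(n+1)}<\sqrt2$. Real arithmetic operations, comparisons and square roots have unit cost.

## 3 Minimax Multi-Observer Estimator (Noise-free Case)

Consider the plant
$$x^+=f(x,u),\qquad y_i=h_i(x,u,a_i),\quad i\in[p],\tag{1}$$
with state $x\in\mathbb R^n$, known input $u$, scalar measurements $y_i$, and attack signals $a_i$.

**Assumption 1.** There is an unknown set $W\subset[p]$ with $\operatorname{card}W\le q$ such that $a_i\equiv0$ for $i\notin W$. The other attack signals are arbitrary.

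To each $S\in\mathcal S$ we attach an observer
$$z_S^+=\Gamma_S(z_S,y^S,u),\qquad \hat x_S=\eta_S(z_S,y^S,u),\tag{2}$$
with error $e_S=\hat x_S-x$. Definitions 1 and 2 follow [9].

**Definition 1.** System (2) is a *local asymptotic practical observer* if there are a set-valued map $\mathcal D_S$, a function $\beta_S\in\mathcal{KL}$ and $\nu_S\ge0$ such that $a^S\equiv0$ and $z_S(0)\in\mathcal D_S(x(0))$ imply $|e_S(k)|\le\beta_S(|e_S(0)|,k)+\nu_S$ for all $k\ge0$.

**Assumption 2.** For every $S\in\mathcal S$, (2) satisfies Definition 1, and $z_S(0)\in\mathcal D_S(x(0))$ if $S\cap W=\emptyset$.

Define the score of a point $\zeta\in\mathbb R^n$ by
$$\pi_k(\zeta)=\min_{J\in\mathcal J}\ \max_{S\subseteq J}|\zeta-\hat x_S(k)|.\tag{3}$$
The estimate $\hat x(k)$ is the point $c$ in any solution of
$$\min_{c\in\mathbb R^n,\ K\ge1}K\quad\text{subject to}\quad|c-\zeta|\le K\pi_k(\zeta)\ \text{ for all }\zeta\in\mathbb R^n.\tag{4}$$
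We write $e=\hat x-x$.

To describe the gain of (4), let $\mathcal Q$ be a nonempty family of nonempty subsets of $\mathcal S$, any two of which intersect. A *configuration* is a list $(Q_j,v_j)_{j=1}^N$ with $N\le n+1$, $Q_j\in\mathcal Q$, and unit vectors $v_j\in\mathbb R^n$ whose convex hull contains $0$. Its *spread* is
$$\max_{S\in\mathcal S}\ \operatorname{rad}\{v_j:S\in Q_j\}.$$
Let $R(\mathcal Q)$ be the least spread, which is attained by compactness. Clearly $R(\mathcal Q)\le1$. Also $R(\mathcal Q)>0$, because two of the $v_j$ differ and their sets $Q_j$ intersect. For $r\ge2$, set
$$\mathcal Q_0=\big\{\{S:S\subseteq J\}:J\in\mathcal J\big\},\qquad\kappa^*=1/R(\mathcal Q_0).\tag{5}$$
This constant depends only on $n,p,q,s$.

**Theorem 1.** *Let $r\ge2$ and let Assumptions 1 and 2 hold. Then (4) has a solution and, for all $k\ge0$,*
$$|e(k)|\le\kappa^*\max_{S\cap W=\emptyset}\big(\beta_S(|e_S(0)|,k)+\nu_S\big),\qquad\kappa^*\le\kappa_{n,r}.$$

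This is a special case of Theorems 2 and 3 below.

### 3.1 Application Example

**Example 1.** The factor 3 cannot be lowered for the selection rule of [9]. Take $p=3$, $q=s=1$, $x^+=x\in\mathbb R$ and $y_i=x+a_i$. Let
$$\hat x_1=\hat x_{12}=y_1+1,\qquad\hat x_2=y_2-1,\qquad\hat x_3=y_3,$$
and $\hat x_{i3}=(\hat x_i+\hat x_3)/2$ for $i=1,2$. Every attack-free error is at most $1$.

Let $x=0$, $W=\{3\}$ and $a_3=5-2\tau$, with $0<\tau<1$. The estimates $\hat x_{12},\hat x_{13},\hat x_{23}$ have largest deviations $2$, $2-\tau$, $3-\tau$ from their single-sensor estimates. The rule of [9] selects $\hat x_{13}$, whose error is $3-\tau$. Here $\kappa^*=1$, so the error of (4) is at most $1$.

## 4 Robust Estimator and Its Optimality

Now consider the plant
$$x^+=F(x,u,d),\qquad y_i=g_i(x,u,m_i,a_i),\quad i\in[p],\tag{6}$$
with bounded disturbance $d$ and bounded measurement noise $m$.

**Definition 2.** System (2) is a *local ISS practical observer* for (6) if there are $\mathcal D_S$, $\beta_S\in\mathcal{KL}$, $\gamma_{1,S},\gamma_{2,S}\in\mathcal K$ and $\nu_S\ge0$ such that $a^S\equiv0$ and $z_S(0)\in\mathcal D_S(x(0))$ imply, for all $k\ge0$,
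$$|e_S(k)|\le\beta_S(|e_S(0)|,k)+\gamma_{1,S}(\|m^S\|_\infty)+\gamma_{2,S}(\|d\|_\infty)+\nu_S .$$

**Assumption 3.** Assumption 2 holds with Definition 2 in place of Definition 1.

**Lemma 1.** *Let $\mathcal Q$ be as in Section 3, let $\xi_S\in\mathbb R^n$ be arbitrary, and put $\varphi(\zeta)=\min_{Q\in\mathcal Q}\max_{S\in Q}|\zeta-\xi_S|$. There is a point $c$ with $|c-\zeta|\le\varphi(\zeta)/R(\mathcal Q)$ for all $\zeta\in\mathbb R^n$.*

**Proof.** Any two members of $\mathcal Q$ intersect, so $|\zeta-\zeta'|\le\varphi(\zeta)+\varphi(\zeta')$. If $\varphi$ vanishes at some point, that point serves as $c$. So assume $\varphi>0$.

By Helly's theorem for compact convex sets, it suffices to meet the requirement at $n+1$ given points $\zeta_j$. Let $c$ minimize $\max_j|c-\zeta_j|/\varphi(\zeta_j)$, with value $K$. We must show $K\le1/R(\mathcal Q)$, and we may assume $K>1$.

Keep only the indices attaining the maximum. Write $\zeta_j-c=t_jv_j$, with $|v_j|=1$ and $t_j=K\varphi(\zeta_j)$. The convex hull of these $v_j$ contains $0$. Otherwise, a small move of $c$ in a separating direction would decrease the maximum. Let $Q_j$ attain the minimum in $\varphi(\zeta_j)$. Then $(Q_j,v_j)_j$ is a configuration.

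Put $b=\sqrt{1-K^{-2}}>0$. Fix $S$ and let $w=\xi_S-c$. If $S\in Q_j$, then $|w-t_jv_j|\le t_j/K$, which gives
$$2t_j\langle w,v_j\rangle\ge|w|^2+b^2t_j^2\ge2bt_j|w|.$$
The first inequality shows that $w\ne0$. Therefore
$$\big|v_j-b\,w/|w|\big|^2\le1-b^2=K^{-2}.$$
The point $bw/|w|$ does not depend on $j$. Hence the spread is at most $1/K$, and $R(\mathcal Q)\le1/K$. ∎

Let $\beta,\gamma_1,\gamma_2,\nu$ be the pointwise maxima over $S\in\mathcal S$ of the quantities in Definition 2, and let $e_0=\max_{S\cap W=\emptyset}|e_S(0)|$. Define
$$E(k)=\min_{J\in\mathcal J}\max_{S\subseteq J}|e_S(k)| .$$

**Theorem 2.** *Consider plant (6), observers (2) and estimator (3)–(4). Let $r\ge2$ and let Assumptions 1 and 3 hold. Then (4) has a solution and, for all $k\ge0$,*
$$|e(k)|\le\kappa^*E(k)\le\kappa^*\big(\beta(e_0,k)+\gamma_1(\|m\|_\infty)+\gamma_2(\|d\|_\infty)+\nu\big).\tag{7}$$

**Proof.** By Lemma 1 for $\mathcal Q_0$, problem (4) has a feasible point with $K=\kappa^*$. The feasible points with $K\le\kappa^*$ form a compact set, so a solution exists. The constraint at $\zeta=x(k)$ gives $|e(k)|\le\kappa^*\pi_k(x(k))=\kappa^*E(k)$.

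By Assumption 1, some $J\in\mathcal J$ is disjoint from $W$. Definition 2 applies to every $S\subseteq J$, which gives the second inequality. ∎

Problem (4) reduces to finitely many convex constraints and a bisection on $K\in(1,\sqrt2]$.

**Proposition 1.** *For $K>1$, a point $c$ is feasible in (4) if and only if, for each $J$, there is a probability vector $(w_S)_{S\subseteq J}$ such that, with $\mu=\sum w_S\hat x_S$,*
$$|c-\mu|^2+(K^2-1)|\mu|^2\le(K^2-1)\sum w_S|\hat x_S|^2 .$$

**Proof.** Feasibility means that, for each $J$,
$$\inf_\zeta\max_w\Big(K^2\sum w_S|\zeta-\hat x_S|^2-|\zeta-c|^2\Big)\ge0.$$
The expression is convex in $\zeta$ and affine in $w$, which ranges over a compact simplex. By the minimax theorem we may exchange the two operations. The infimum over $\zeta$ equals
$$K^2\Big(\sum w_S|\hat x_S|^2-|\mu|^2-\frac{|c-\mu|^2}{K^2-1}\Big).\qquad∎$$

To evaluate $\kappa^*$ we use Henk's inequality, in the form given in [15, Proposition 3.6 and Lemma 2.2]: *for $r\ge2$, every finite $V\subset\mathbb R^n$ has a subset of at most $r$ points with radius at least $\operatorname{rad}V/\kappa_{n,r}$.*

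**Lemma 2.** *Suppose that any $r\ge2$ members of $\mathcal Q$ have a common element. Then $R(\mathcal Q)\ge1/\kappa_{n,r}$. For $r\le n$, equality holds if and only if $\mathcal Q$ has $n+1$ members of which no $r+1$ have a common element.*

**Proof.** The squared radius of a set is at least the variance of any probability distribution on it. For unit vectors with mean $\mu$, this variance is $1-|\mu|^2$. So the vectors of a configuration have radius $1$. Any $r$ of them have radius at most the spread, and Henk's inequality gives the first claim.

Let $r\le n$ and write $\kappa=\kappa_{n,r}$. If the stated members exist, pair them with the vertices of a regular simplex inscribed in the unit sphere. Any $r$ vertices lie at distance $1/\kappa$ from their centroid, so equality holds.

Conversely, take a configuration of spread $1/\kappa$, with convex weights satisfying $\sum\lambda_jv_j=0$. Repeating an entry with weight zero, we may assume $N=n+1$. Delete a vector of smallest weight $\lambda\le1/(n+1)$. The other $n$ vectors have squared radius at least
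$$1-\frac{\lambda^2}{(1-\lambda)^2}\ge1-\frac1{n^2},$$
and this inequality is strict unless all weights are equal. These vectors lie in an affine space of dimension $n-1$, and $(1-n^{-2})/\kappa_{n-1,r}^2=\kappa^{-2}$. By Henk's inequality, strictness would make the spread exceed $1/\kappa$. Hence $\sum v_j=0$.

For an index set $I$ of size $l$, let $\operatorname{var}I$ be the variance of $(v_j)_{j\in I}$ with equal weights. It equals $(l-1)/(2l)$ times the mean squared distance over pairs in $I$. The full index set has variance $1$. So the average of $\operatorname{var}I$ over $r$-element sets is $(r-1)(n+1)/(rn)=\kappa^{-2}$. No term exceeds the squared spread $\kappa^{-2}$, so all terms equal $\kappa^{-2}$.

By the same averaging, every $(r+1)$-element set has variance $\kappa^{-2}r^2/(r^2-1)>\kappa^{-2}$. Thus no $r+1$ of the $Q_j$ have a common element. ∎

**Theorem 3.** *Let $r\ge2$. Then $1\le\kappa^*\le\kappa_{n,r}$, so $\kappa^*=1$ if $r>n$. For $r\le n$, we have $\kappa^*=\kappa_{n,r}$ if and only if there are $n+1$ sets of $q$ sensors such that any $r+1$ of them cover more than $p-s$ sensors. This holds if $p\ge(n+1)q$ or $r=n$.*

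**Proof.** Apply Lemma 2 to $\mathcal Q_0$ and take the complements of the sets $J$. Note that $(r+1)q>p-s$. If $p\ge(n+1)q$, choose disjoint sets. If $r=n$, choose sets covering $\min\{p,(r+1)q\}$ sensors. ∎

In the setting of [9], the closed form has a threshold in the attacked fraction.

**Corollary 1.** *Let $s=p-2q\ge1$ and $\delta_0=(3-\sqrt5)/2$. If $n$ is fixed, $p\to\infty$ and $q/p\to\delta<\delta_0$, then eventually $\kappa^*=\sqrt{2n/(n+1)}$. If $q/p=\delta>\delta_0$ and $n+1>6/(3\delta-1-\delta^2)$, then $\kappa^*<\sqrt{2n/(n+1)}$.*

**Proof.** Theorem 3 covers $n=1$ and $\delta=0$. Otherwise, choose $n+1$ sets of size $q$ independently and uniformly. The number of sensors missed by three of them has mean $p(1-q/p)^3$ and variance $O(p)$. So the covered fraction tends in probability to $1-(1-\delta)^3$, which exceeds $2\delta$ for $0<\delta<\delta_0$. A union bound over triples proves the first claim.

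For the second claim, suppose that the sets of Theorem 3 exist. Draw three of them with replacement. The indices are distinct with probability at least $1-3/(n+1)$. By concavity of $t\mapsto1-(1-t)^3$, the expected size of the union is at most $p(1-(1-\delta)^3)$. Hence
$$2\delta\Big(1-\frac3{n+1}\Big)\le1-(1-\delta)^3,$$
that is, $3\delta-1-\delta^2\le6/(n+1)$. ∎

The next theorem shows that $\kappa^*$ is optimal whether or not it equals $\kappa_{n,r}$. Here an *estimator* is any map from the model and the measurement history to $\mathbb R^n$.

**Theorem 4.** *Let $r\ge2$ and $0<\tau<1$. There are a globally Lipschitz plant (6), a constant $\gamma>0$, and global observers satisfying Definition 2 with $\nu_S=0$ and $\gamma_{2,S}(t)=\gamma t$, with the following property. For every estimator, there are a constant $d\ne0$ and an attack satisfying Assumption 1 such that, with $m=0$,*
$$\limsup_{k\to\infty}|e(k)|\ge(1-\tau)\,\kappa^*\gamma\|d\|_\infty .$$

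**Proof.** Take a configuration for $\mathcal Q_0$ of spread $R=1/\kappa^*$, with sensor sets $J_j$ and vectors $v_j$, $j\in[N]$. By Theorem 3, $R>0.7$. Deleting repeated vectors, we may assume that the $v_j$ are distinct. Decrease $\tau$ so that the balls of radius $\tau$ around them are disjoint. Define
$$x^+=\sum_{j=1}^N\max\{0,\,1-|d-v_j|/\tau\}\,v_j,\qquad d\in\mathbb R^n .$$
For $k\ge1$, the state has the form $tv_j$ with $0\le t\le1$. On these segments put
$$h_i(tv_j)=\begin{cases}-t,&i\in J_j,\\ j\min\{1,5t\},&i\notin J_j.\end{cases}$$
The segments meet only at $0$, at positive angles. So $h_i$ is Lipschitz on their union, and it has a Lipschitz extension to $\mathbb R^n$. Let $y_i=h_i(x)+a_i$.

Let $c_S$ be the center of the smallest ball containing $\{v_j:S\subseteq J_j\}$, or $0$ if this set is empty. With $\bar y=\max_{i\in S}y_i$, use the static observer
$$\hat x_S=\begin{cases}-\bar y\,c_S,&\bar y\le0,\\ v_l/2,&\bar y=l\in[N],\\0,&\text{otherwise.}\end{cases}$$
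Suppose that $S$ is attack-free, $k\ge1$ and $x(k)=tv_j$. If $t=0$, the error is zero. If $t>0$, then $\|d\|_\infty\ge1-\tau$, and one of three cases holds.

- If $S\subseteq J_j$, the error is $t|c_S-v_j|\le R$.
- If $S\not\subseteq J_j$ and $t\ge1/5$, then $\bar y=j$ and the error is $|t-1/2|<R$.
- If $S\not\subseteq J_j$ and $t<1/5$, then $\bar y>0$ and the error is at most $1/2+1/5<R$.

So Definition 2 holds with $\gamma=R/(1-\tau)$, $\beta_S(t,k)=2^{-k}t$ and $\nu_S=0$.

In scenario $j$, let $x(0)=0$, $d\equiv v_j$ and $W=[p]\setminus J_j$. Let the attacked sensors report $0$ at $k=0$ and $-1$ afterwards. The other sensors report the same values, so all $N$ scenarios produce the same estimates $\hat x(k)$. With convex weights satisfying $\sum\lambda_jv_j=0$,
$$\sum_j\lambda_j|\hat x(k)-v_j|^2=|\hat x(k)|^2+1\ge1 .$$
Hence, in some scenario, the error is infinitely often at least $1=(1-\tau)\kappa^*\gamma\|d\|_\infty$. ∎

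In the setting of [9], the bank cannot be reduced further by a rule that sees only observer outputs.

**Proposition 2.** *Let $s=p-2q$ and $S_0\in\mathcal S$. There are a noise-free plant and exact observers, one for each set of at least $s$ sensors, with the following property. No estimator using only the outputs of the observers other than $S_0$ has an asymptotic error bounded uniformly over initial states and admissible attacks.*

**Proof.** Relabel the sensors so that $S_0=\{2q+1,\dots,p\}$. Take $x^+=x\in\mathbb R$, $y_i=x+a_i$ and $\hat x_T=y_{\min T}$. Every available observer outputs one of $y_1,\dots,y_{2q}$. Let the first $q$ of these equal $L$ and the next $q$ equal $0$. These readings can arise both from $x=0$ and from $x=L$. In one of the two cases $\limsup|e(k)|\ge L/2$, and $L$ is arbitrary. ∎

### 4.1 Application Example

**Example 2.** The circle-criterion system of [9, Example 3] has $n=2$, $p=5$, $q=2$ and $s=1$. The design in [9] uses 15 observers and has factor 3. Estimator (4) keeps only the five single-sensor observers of that design. Since $r=n=2$, its factor is $\kappa^*=2/\sqrt3\approx1.155$.

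## 5 Fusion without a Search over Attacked Sets

The score (3) ranges over $\binom pq$ sets, which can be exponentially many even when $M$ is small. We replace it by a recursion. Let $r\ge2$ and $\rho=p-s$.

Given real numbers $(t_S)_{S\in\mathcal S}$, define $t_T$ for sets $T\subset[p]$ of size less than $s$ by downward induction. The *children* of $T$ are the sets $T\cup\{i\}$, where $i$ is one of the $\rho+1$ smallest indices outside $T$. Let $t_T$ be the $(q+1)$-th largest of the values of the children, and put $\Phi(t)=t_\emptyset$. For $s=p-2q$, each step is a median.

**Lemma 3.** *The value $\Phi(t)$ is computed in $O(sM)$ operations. Moreover:*

*(a) For every $J$, $\ \min_{S\subseteq J}t_S\le\Phi(t)\le\max_{S\subseteq J}t_S$.*

*(b) There is a family $\mathcal Q_1$, any $r$ members of which have a common element, such that $\Phi(t)=\min_{Q\in\mathcal Q_1}\max_{S\in Q}t_S$ for all $t$.*

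**Proof.** By induction, every set of size $j$ reached from $\emptyset$ lies in $[\rho+j]$. The total number of inputs to all steps is therefore at most
$$(\rho+1)\sum_{j=0}^{s-1}\binom{\rho+j}{j}=(\rho+1)\binom p{s-1}=sM.$$
An order statistic is computed in linear time, which gives the cost.

For (a), we show by downward induction that $t_T$ lies in the stated interval whenever $T\subseteq J$. At most $q$ children of $T$ are not contained in $J$. So at most $q$ of their values lie outside the interval, and at least $\rho+1-q\ge q+1$ lie inside it. Hence the $(q+1)$-th largest lies inside.

For (b), assign to $S$ the family $\{\{S\}\}$. Assign to $T$ all unions formed by omitting $q$ children and taking one member of the family of each remaining child. The $(q+1)$-th largest value is the least maximum obtainable by omitting $q$ values, so the formula follows by induction. Any $r$ such unions omit at most $rq\le\rho$ children in total. They therefore retain a common child, and by induction they have a common element. ∎

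**Theorem 5.** *Let $r\ge2$ and $0<\epsilon\le1$. The following estimates can be computed from the values $\hat x_S(k)$.*

*(i) In $O(nsM)$ operations, an estimate $\bar x$ with $|\bar x_l-x_l|\le\max_{S\subseteq J}|e_{S,l}|$ for every coordinate $l$ and every $J$.*

*(ii) In $C(n,\epsilon)\,sM$ operations, an estimate with $|e(k)|\le(\kappa_{n,r}+\epsilon)E(k)$, where $C$ depends only on $n$ and $\epsilon$.*

*(iii) In $n\log(2n)\,M^{O(1/\epsilon^2)}$ operations, an estimate with $|e(k)|\le(\sqrt2+\epsilon)E(k)$.*

*Under Assumptions 1 and 3, the estimates in (ii) and (iii) satisfy (7) with these factors in place of $\kappa^*$.*

**Proof.** We omit $k$. For (i), apply $\Phi$ to each coordinate and use Lemma 3(a).

Now fix $J$ attaining $E$. By (i), $|\bar x-x|\le\sqrt n\,E$. Let $\psi(\zeta)=\Phi\big((|\zeta-\hat x_S|)_S\big)$, which costs $O((n+s)M)$ operations. Lemma 3(a) gives
$$\big|\psi(\zeta)-|\zeta-x|\big|\le E.\tag{8}$$

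*Proof of (ii).* Put $\kappa=\kappa_{n,r}$, $B=1+3/\epsilon$ and $\epsilon'=\epsilon/(3+3\sqrt n)$. Fix a finite set $G_0\ni0$ that comes within $\epsilon'$ of every point of norm at most $B$. Let $\Delta=\psi(\bar x)$ and $G=\bar x+\Delta G_0$. By (8),
$$\Delta\le(1+\sqrt n)E,\qquad|x-\bar x|\le\Delta+E.$$

Output a minimizer $c$ of $\max_{\zeta\in G}\big(|c-\zeta|^2-\kappa^2\psi(\zeta)^2\big)$. The objective is $|c|^2$ plus a maximum of affine functions. So this is a convex quadratic program whose size depends only on $n$ and $\epsilon$. By Lemmas 1, 2 and 3(b), its value is at most $0$. Thus $|c-\zeta|\le\kappa\psi(\zeta)$ on $G$.

If $|x-\bar x|\le B\Delta$, some $\zeta\in G$ is within $\epsilon'\Delta$ of $x$. By (8),
$$|c-x|\le\kappa(E+\epsilon'\Delta)+\epsilon'\Delta\le(\kappa+\epsilon)E .$$
Otherwise $E>(B-1)\Delta=3\Delta/\epsilon$. Using $\zeta=\bar x$, we get $|c-x|\le\kappa\Delta+\Delta+E\le(1+\epsilon)E$.

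*Proof of (iii).* Put $\alpha=\epsilon/10$, $\theta=\pi/4-\alpha$, $K=1/\sin\theta$ and $L=\lceil36/\alpha^2\rceil$. The mean value theorem gives
$$\sqrt2<K\le\sqrt2+2\alpha,\qquad\cos\theta\ge1/\sqrt2+\alpha/2.$$
Start from $c=\bar x$ and repeat the following $\lceil8\ln n/\sin^2\alpha\rceil$ times.

1. Let $\omega_S=(\hat x_S-c)/|\hat x_S-c|$, with $\omega_S=0$ if $\hat x_S=c$.
2. Search the normalized nonzero sums of $L$ of the $\omega_S$, with repetition, for a unit vector $\hat v$ satisfying $\Phi\big((\langle\hat v,\omega_S\rangle)_S\big)\ge1/\sqrt2$.
3. If one is found, replace $c$ by $c+t\hat v$, where $t=\psi(c)\sin\alpha/2$.

The output is the final $c$. There are at most $M^L$ sums, which gives the stated cost.

Let $D=|x-c|$, and suppose first that $D>KE$. For $S\subseteq J$, the vector $\omega_S$ then makes an angle of at most $\theta$ with $v=(x-c)/D$. Let $w$ be the point of least norm in the convex hull of these $\omega_S$. Then $|w|\ge\cos\theta$ and $\langle w/|w|,\omega_S\rangle\ge|w|$ for all $S\subseteq J$.

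We use Maurey's sampling argument [19]. The mean of $L$ independent draws of these vectors, with expectation $w$, has mean squared deviation at most $1/L$. So some such mean $w'$ satisfies $|w'-w|\le L^{-1/2}$. It is nonzero, and
$$\Big|\frac{w'}{|w'|}-\frac w{|w|}\Big|\le\frac{2|w'-w|}{|w|}\le\frac\alpha2 .$$
By Lemma 3(a), $w'/|w'|$ passes the test in step 2.

Conversely, by Lemma 3(a), any $\hat v$ that passes is within angle $\pi/4$ of some $\omega_S$ with $S\subseteq J$. Hence $\langle\hat v,v\rangle\ge\sin\alpha$. By (8), $D/4\le\psi(c)\le2D$, so $D\sin\alpha/8\le t\le D\sin\alpha$. The new squared distance is at most
$$D^2-2tD\sin\alpha+t^2\le D^2(1-\sin^2\alpha/8).$$

If instead $D\le KE$, then (8) shows that the step has length at most $2\alpha E$. Thus the inequality $D\le(K+2\alpha)E$ persists once it holds. Initially $D^2\le nE^2$, and the contraction forces the inequality to hold by the last iteration. Finally, $K+2\alpha\le\sqrt2+\epsilon$. ∎

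Part (ii) is within $\epsilon$ of the optimal gain whenever $\kappa^*=\kappa_{n,r}$. The constant $C(n,\epsilon)$ grows rapidly with $n$, and the exponent in (iii) is large. Part (i) has neither drawback and loses nothing in the maximum norm.

**Example 3.** Let $p=41$, $q=19$ and $s=3$. The scheme of [9] runs more than $2.4\times10^{11}$ observers. Theorem 5 uses $10{,}660$ of them, and one evaluation of $\Phi$ takes medians with at most $31{,}980$ inputs in total.

## 6 List Estimation under Insufficient Redundancy

We now assume only $s\le p-q$, so the attacked sensors may form a majority. Let $\Lambda$ be the largest number of sets in $\mathcal J$ whose pairwise intersections have fewer than $s$ elements. Then $\Lambda=1$ exactly when $r\ge2$.

At time $k$, let $c_J$ and $R_J$ be the center and radius of the smallest ball containing $\{\hat x_S(k):S\subseteq J\}$. Scan $\mathcal J$ in order of nondecreasing $R_J$. Keep a set if it shares fewer than $s$ sensors with each set already kept. Let $\mathcal L(k)$ consist of the centers of the kept sets. This greedy rule is modeled on the one for weighted center problems [20].

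**Theorem 6.** *Let $s\le p-q$ and let Assumptions 1 and 3 hold. Then $\operatorname{card}\mathcal L(k)\le\Lambda$ and, for all $k\ge0$,*
$$\min_{c\in\mathcal L(k)}|c-x(k)|\le2\big(\beta(e_0,k)+\gamma_1(\|m\|_\infty)+\gamma_2(\|d\|_\infty)+\nu\big).$$
*Conversely, there is a noise-free, discontinuous scalar plant with deadbeat observers for which no estimator returning fewer than $\Lambda$ points has an asymptotic error bounded uniformly over initial states and admissible attacks.*

**Proof.** The length bound follows from the definition of $\Lambda$. Let $J$ attain $E(k)$, so that $R_J\le E(k)$. Some kept set $J'$, possibly $J$ itself, satisfies $R_{J'}\le R_J$ and contains some $S\subseteq J$. Then
$$|c_{J'}-x(k)|\le R_{J'}+|e_S(k)|\le2E(k),$$
and $E(k)$ is bounded as in Theorem 2.

For the converse, take sets $J_1,\dots,J_\Lambda$ as in the definition of $\Lambda$, and let
$$X=\{2^{l\Lambda+j}:l=0,1,\dots,\ j\in[\Lambda]\}.$$
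Let $x^+=x$ on $X$ and $x^+=0$ elsewhere. Put $y_i=h_i(x)+a_i$, where $h_i=0$ outside $X$ and
$$h_i(2^{l\Lambda+j})=\begin{cases}-l-1,&i\in J_j,\\2^{l\Lambda+j},&i\notin J_j.\end{cases}$$

For $k\ge1$, any $s$ attack-free readings determine the state. A positive reading equals it, and zero readings mean $x=0$. If all $s$ readings are negative, they reveal $l$, and $S\subseteq J_j$ for exactly one $j$. So deadbeat observers exist.

The constant output $y_i=-l-1$, $i\in[p]$, is compatible with each of the states $2^{l\Lambda+j}$, $j\in[\Lambda]$, under an attack on $[p]\setminus J_j$. These states are at least $2^{l\Lambda+1}$ apart. A list of fewer than $\Lambda$ points therefore misses one of them by at least $2^{l\Lambda}$ infinitely often, and $l$ is arbitrary. ∎

We do not claim that the factor 2 is optimal. If $(p-q)^2>p(s-1)$, Johnson's bound for constant-weight codes [21] gives
$$\Lambda\le\frac{p(p-q-s+1)}{(p-q)^2-p(s-1)} .$$

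**Example 4.** If $p=100$ and $s=5$, a list of five estimates suffices when 70 sensors are attacked. For the system of Example 2, two estimates suffice when three of its five sensors are attacked.

## 7 Conclusion

Given ISS observers on all sets of $s\le p-2q$ sensors, the worst-case price of $q$ attacked sensors is exactly the factor $\kappa^*$ in (5). It is below $\sqrt2$, it equals $\kappa_{n,r}$ when $p\ge(n+1)q$, and it is $1$ when $s\le p-(n+1)q$. This optimality is over the class of plants and observers, and a particular plant may admit a better estimator. For fixed dimension and tolerance, the gain $\kappa_{n,r}+\epsilon$ takes $O(sM)$ fusion operations per step. For $p-2q<s\le p-q$, a list of $\Lambda$ estimates is sufficient and, in the worst case, necessary.
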